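\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\df}{\operatorname{def}}

\begin{document}
\title{Meta Learning of Classification Error Across Two Sites:\\ Optimal Rates in Samples, Bits and Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The purpose of meta learning is to find out how well two populations can be told apart without paying for a classifier. We determine how much this saves when the populations are observed at two sites, each with about $N$ samples, that can exchange $b$ bits. For $\gamma$-H\"older densities in dimension $d$ with $\gamma>d/4$, the minimax mean squared error (MSE) for the Henze-Penrose (HP) divergence is, up to constants,
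$N^{-1}+b^{-1-4\gamma/d}+(N^2b)^{-2\gamma/(2\gamma+d)}$.
One message attains this rate, and for $\gamma\ge d$ a message of $O(N^{1/5})$ bits gives the parametric rate. The Bayes error itself behaves differently. Under a margin condition we find the exact order of the error due to communication for every fixed number of messages, and each additional message improves the exponent. We find the corresponding rates for learning the classifier, which needs polynomially more bits for the same accuracy.
\end{abstract}

\section{Introduction}

The Bayes error measures the intrinsic difficulty of a binary classification problem. Meta learning seeks to estimate it, or a bound on it, without constructing a classifier. A convenient two-sided bound is provided by the HP divergence \cite{berisha}, which is the limit of the Friedman-Rafsky spanning tree statistic after normalization \cite{FR,HP}. Noshad Iranzad and Hero \cite{source} proposed a weighted nearest neighbor estimator of this divergence, with MSE $O(1/N)$ for densities having $d$ derivatives. Related estimators use plug-in ensembles \cite{moon} or hashing \cite{hash}, or aim at the Bayes error itself \cite{benchmark}. For smooth integral functionals, the smoothness threshold for the rate $1/N$ is $d/4$ \cite{BM,krish}.

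These estimators start by pooling the two samples. A motivating application in \cite{source}, however, is the choice of a data source. There one would like to know how different a remote population is \emph{before} acquiring its data. This raises two questions. How much of the remote sample must be transmitted for rate-optimal meta learning? And is that less than what a classifier would need? The second question tests the premise of meta learning. Sample size does not reveal an advantage: for the classes studied here, the Bayes error can be estimated no faster, up to logarithms, than a classifier can attain it.

Several two-party statistical problems have been studied. Andoni, Malkin and Nosatzki \cite{AMN} found the tradeoff between samples and bits for testing whether two discrete distributions are equal. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} solved the problem of estimating a correlation, where interaction does not improve the rate. Gopalan et al.\ \cite{gopalan} studied bilinear functionals of two distributions, each known exactly to one party. Liu \cite{liu} considered pointwise estimation of a joint density whose coordinates are split between the parties, and showed that interaction gains a logarithmic factor. Large gaps between $r$ and $r+1$ messages are known for combinatorial problems such as pointer chasing \cite{NW}. We know of no earlier two-party minimax rate for a divergence between smooth densities or for their Bayes error.

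In this paper we answer both questions with matching upper and lower bounds. For the HP divergence we obtain the minimax MSE up to constants, jointly in the sample size and the number of bits, for every $\gamma>d/4$. Interaction does not help. For the Bayes error under a margin condition, the optimal exponent of the number of bits increases strictly with the number of messages. The same holds for the classifier, with smaller exponents. Thus a standard nonparametric problem has an infinite hierarchy of communication rates. The lower bound hides a branching pointer chase in a Cantor-like set on which the two densities nearly agree, so that the sites can uncover this set only one scale at a time. The protocols borrow from multilevel Monte Carlo \cite{giles,RG} and from the successive localization used in active learning \cite{CN}. Other borrowed tools are credited where they are used.

\section{Main Results}

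This section describes the model, the estimators and their rates. The proofs are in Section~\ref{sec:proofs}.

Let $f_X,f_Y$ be densities on $[0,1]^d$, and let $p\in(0,1)$ and $q=1-p$ be the class priors. The HP divergence and the Bayes error are
\begin{equation}\label{eq:hp}
D_p=1-\int\frac{f_Xf_Y}{pf_X+qf_Y}=pq\int\frac{(f_X-f_Y)^2}{pf_X+qf_Y},
\qquad \cE=\int\min(pf_X,qf_Y).
\end{equation}
For $p=1/2$ they satisfy $1-\sqrt{D_p}\le 2\cE\le 1-D_p$ \cite{berisha}.

\medskip\noindent\textbf{Assumptions:}
Fix $\gamma>0$, $B>1$ and $0<C_L<1<C_U$, and put $\ell=\lceil\gamma\rceil-1$. Let $\|f\|_\gamma$ be the maximum of the sup norms of the derivatives of $f$ of orders $0,\dots,\ell$ and of the $(\gamma-\ell)$-H\"older constants of those of order $\ell$. The class $\cF$ consists of the pairs of densities with values in $[C_L,C_U]$ and with $\|f_X\|_\gamma,\|f_Y\|_\gamma\le B$. There is no condition at the boundary of the cube.

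\begin{definition}
Alice holds $N$ i.i.d.\ samples from $f_X$. Bob independently holds $M=\lfloor Nq/p\rfloor$ i.i.d.\ samples from $f_Y$. They have shared and private coins and send messages in turn, the first speaker being fixed in advance. Each message is a word of a binary prefix code, which may depend on the shared coins and the earlier messages. The receiver of the last message produces the output. An \emph{$(r,b)$-protocol} for a class has $r$ messages, whose expected total length is at most $b$ for every pair in the class. The value $r=\infty$ means that the number of messages is unrestricted.
\end{definition}

Throughout, $b\ge1$ and $N$ is larger than a constant. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $N$, $b$ or the densities. Protocols may depend on the parameters of the class. We write
\[
\alpha=\gamma/d,\qquad K_j=2^{dj},\qquad \delta_j=2^{-\gamma j}=K_j^{-\alpha}.
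\]
The $K_j$ dyadic cubes of side $2^{-j}$ form \emph{level $j$}. The operator $P_j$ is the $L^2$ projection onto the functions that are polynomials of degree at most $\ell$ on each of them. \emph{Random rounding with step $s$} moves a number to one of the two adjacent multiples of $s$, using a fresh coin, in such a way that its mean is preserved.

\subsection{HP Divergence}

Let $\alpha>1/4$. Let $\phi$ be a smooth compactly supported function on $\R^2$ that equals $st/(ps+qt)$ on $[C_L,C_U]^2$. Fix an orthonormal basis of the finite-dimensional range $V$ of $P_1$. For a cube $Q$ of level $j$, restrict $(P_{j+1}f_X,P_{j+1}f_Y)$ to $Q$ and identify $Q$ with the unit cube. This gives a vector $\theta_Q\in V^2$. Put $F_0(\theta)=\int\phi(\theta)$, and $F_j(\theta)=\int[\phi(\theta)-\phi(P_0\theta)]$ for $j\ge1$. Telescoping gives
\begin{equation}\label{eq:telescope}
1-D_p=\sum_{j\ge0}\frac1{K_j}\sum_{Q\text{ of level }j}F_j(\theta_Q).
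\end{equation}
The estimator uses every cube of the coarse levels and a random selection from the fine levels.

\begin{definition}
Decrease $b$ if necessary so that $b\le N^{1/(4\alpha)}$. Let $j_*$ and $J$ be the largest levels with
\[
K_{j_*}\le b,\qquad K_J\le\min\bigl\{(N^2b)^{1/(4\alpha+2)},\,N^{1/(4\alpha)}\bigr\}.
\]
Then $j_*\le J$ and $K_J\le N$. Put $\omega=\sqrt{K_J/N}+\delta_{j_*}$, and define steps $\omega_j$ and selection probabilities $\pi_j$ by
\begin{align*}
\omega_j&=\sqrt{K_j/N}+\delta_{j_*}(K_j/K_{j_*})^{1+\alpha}, & \pi_j&=1 && (j\le j_*),\\
\omega_j&=\sqrt{K_j/N}+\delta_j, & \pi_j&=K_{j_*}\omega_j/(K_j\omega) && (j_*<j\le J).
\end{align*}
Let $R$ be a large constant. Alice takes $R+1$ disjoint folds from her sample, with independent Poisson sizes of mean $N'=N/(2R+2)$. Bob does the same with $M$ in place of $N$. From each fold, Alice estimates her coordinate of $\theta_Q$ along a basis function $e$ by $(K_j/N')\sum_{X_t\in Q}e(X_t)$, again identifying $Q$ with the unit cube. She rounds it randomly with step $\omega_j$. Bob estimates his coordinates in the same way, without rounding. This gives estimates $Z_0,\dots,Z_R$ of $\theta_Q$. Set
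\begin{equation}\label{eq:G}
G_Q=\sum_{k=0}^R\frac1{k!}D^kF_j(Z_0)[Z_1-Z_0,\dots,Z_k-Z_0].
\end{equation}
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$j=0,\dots,J$}{
Select each cube of level $j$ independently with probability $\pi_j$, using shared coins\;
Alice appends her halves of $Z_0,\dots,Z_R$ for each selected cube, coded as in Section~\ref{sec:hpupper}\;
Bob computes $S_j\leftarrow(\pi_jK_j)^{-1}\sum_{Q\text{ selected}}G_Q$\;}
\KwOut{$1-\sum_jS_j$, clipped to $[0,1]$}
\caption{One-Message Estimator of HP Divergence}\label{alg:hp}
\end{algorithm}

\begin{theorem}\label{thm:hp}
Let $\gamma>d/4$. Uniformly in $1\le r\le\infty$,
\begin{equation}\label{eq:hprate}
\inf_{(r,b)\text{-protocols}}\ \sup_{\cF}\ \E(\widehat D_p-D_p)^2\ \asymp\ \frac1N+b^{-1-\frac{4\gamma}{d}}+(N^2b)^{-\frac{2\gamma}{2\gamma+d}}.
\end{equation}
Algorithm~\ref{alg:hp}, run with a constant fraction of $b$, attains this rate.
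\end{theorem}

\begin{remark}
The number of bits that is necessary and sufficient for MSE $O(1/N)$ is therefore of order
\begin{equation}\label{eq:bstar}
N^{\frac{d}{4\gamma+d}}\quad\text{if }\gamma\ge d/\sqrt8,\qquad\qquad
N^{\frac{d}{2\gamma}-1}\quad\text{if }d/4<\gamma\le d/\sqrt8.
\end{equation}
In the first range the cost would be the same if each site knew its density exactly. In the second, the sites must correlate fine details that neither can separate from its own sampling noise.
\end{remark}

\begin{remark}
The proof applies, after changing the clipping interval, to every $f$-divergence with a smooth convex generator satisfying $f''(1)>0$. It uses only smoothness, convexity and the comparison \eqref{eq:Psi}. The Kullback-Leibler and squared Hellinger divergences thus have the same rate.
\end{remark}

\subsection{Bayes Error}

Now let $p=1/2$ and $u=f_X-f_Y$, so that $\cE=\frac12-\frac14\int|u|$. For $\kappa\ge0$, let $\cF_\kappa$ consist of the pairs in $\cF$ that satisfy the margin condition of Mammen and Tsybakov \cite{MT},
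\begin{equation}\label{eq:margin}
\vol\{x:|u(x)|\le t\}\le C_Mt^\kappa\qquad\text{for all }t>0.
\end{equation}
We assume that
\begin{equation}\label{eq:range}
d\ge2,\qquad\text{and either }\gamma\kappa<1,\text{ or }\gamma\kappa=1\text{ and }\gamma\le1 .
\end{equation}
We also assume that $C_M$ exceeds a constant that depends only on $d,\gamma,\kappa,B,C_L,C_U$. The case $\kappa=0$ is then the whole class $\cF$. For $\gamma\le1$, every nontrivial value of $\kappa$ is covered: if $u$ changes sign, the volume in \eqref{eq:margin} is at least of order $t^{1/\gamma}$ as $t\to0$. Define
\[
\beta=\frac{\gamma\kappa}{d},\qquad e_0=0,\qquad e_r=1+\beta+\dots+\beta^{r-1},\qquad \Delta_N=N^{-\frac{\gamma(1+\kappa)}{2\gamma+d}} .
\]
In the results on $\cF_\kappa$, constants may depend on $r$, but the class does not.

Neither site knows where the densities cross. In Algorithm~\ref{alg:bayes} they take turns describing their densities, each time at a finer scale and on a smaller region. The details are in Section~\ref{sec:bayesupper}.

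\begin{algorithm}[ht]
\DontPrintSemicolon
Each site estimates its density; $A_0\leftarrow[0,1]^d$\;
\For{$i=1,\dots,r$}{
The speaker describes its estimate on $A_{i-1}$, at the level $j_i$ with $K_{j_i}\asymp b^{e_i}$\;
The receiver forms $A_i$, the union of the cubes on which the sign of $u$ is still unsettled\;}
Message $r$ also carries rounded averages over cubes, and residuals at $\lceil b\rceil$ random points\;
\KwOut{$\frac12-\frac14\times$ the resulting estimate of $\int|u|$, clipped to $[0,\frac12]$}
\caption{$r$-Message Estimator of Bayes Error}\label{alg:bayes}
\end{algorithm}

\begin{theorem}\label{thm:bayes}
Assume \eqref{eq:range} and fix an integer $r\ge1$. The minimax MSE $\mathcal R$ for estimating $\cE$ over $\cF_\kappa$ by $(r,b)$-protocols satisfies
\[
b^{-e_r\frac{d+2\gamma+\gamma\kappa}{d}}+\frac{\Delta_N^2}{(\log N)^{C}}\ \lesssim\ \mathcal R\ \lesssim\ b^{-e_r\frac{d+2\gamma+\gamma\kappa}{d}}+\Delta_N^2(\log N)^{C}.
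\]
\end{theorem}

\begin{remark}
There is no logarithmic gap in $b$. If $\kappa>0$, then $e_r$ is strictly increasing, so $r+1$ messages are polynomially more efficient than $r$ messages for every $r$. For example, if $d=2$, $\gamma=\kappa=1$ and the samples are large enough, the minimax MSE is of order $b^{-5(1-2^{-r})}$.
\end{remark}

\subsection{Comparison with the Classifier}

Suppose that the receiver of the last message must instead output a classifier, which may use all of the receiver's data. Its excess risk is its error probability minus $\cE$.

\begin{theorem}\label{thm:class}
Under the assumptions of Theorem~\ref{thm:bayes}, the minimax expected excess risk $\mathcal R'$ of $(r,b)$-protocols over $\cF_\kappa$ satisfies
\[
b^{-e_r\frac{\gamma(1+\kappa)}{d}}+\Delta_N\ \lesssim\ \mathcal R'\ \lesssim\ b^{-e_r\frac{\gamma(1+\kappa)}{d}}+\Delta_N(\log N)^C .
\]
\end{theorem}

\begin{remark}
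The term $\Delta_N$ is the familiar rate for pooled data \cite{AT}. Since $\gamma\kappa<d$, the communication term of $\sqrt{\mathcal R}$ is polynomially smaller than that of $\mathcal R'$. With enough samples and no margin condition, accuracy $\eps$ costs $\eps^{-d/\gamma}$ bits for the classifier and $\eps^{-2d/(d+2\gamma)}$ bits for the Bayes error, up to constants. The first exponent is unbounded in $d$. The second is always below $2$.
\end{remark}

\section{Numerical Values of the Rates}

We report values of the exponents; no simulations were run. For $\gamma/d=0.3$, $1/\sqrt8$, $1/2$, $1$ and $2$, the exponent of $N$ in \eqref{eq:bstar} is $2/3$, $\sqrt2-1$, $1/3$, $1/5$ and $1/9$. At the smoothness $\gamma\ge d$ assumed in \cite{source}, the transfer of $N$ sample points can thus be replaced by $O(N^{1/5})$ bits. Table~\ref{tab} compares Theorems~\ref{thm:bayes} and~\ref{thm:class}.

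\begin{table}[ht]\centering
\begin{tabular}{llcccc}
 & & $r=1$ & $r=2$ & $r=3$ & limit\\\hline
$d=2$ & Bayes error & $4/5$ & $8/15$ & $16/35$ & $2/5$\\
 & classifier & $1$ & $2/3$ & $4/7$ & $1/2$\\\hline
$d=10$ & Bayes error & $1.538$ & $1.399$ & $1.386$ & $1.385$\\
 & classifier & $5$ & $4.545$ & $4.505$ & $4.5$\\\hline
\end{tabular}
\caption{The exponent $s$ for which root MSE $\eps$, or excess risk $\eps$, costs $\Theta(\eps^{-s})$ bits, for $\gamma=\kappa=1$ and large samples.}\label{tab}
\end{table}

\section{Conclusion}

When the populations are held at different sites, meta learning is provably cheaper than learning. One message is optimal for the HP divergence, while under a margin condition the Bayes error benefits from every further message. Our results do not cover the HP divergence for $\gamma\le d/4$, or the Bayes error outside the range \eqref{eq:range}. They also leave open the logarithmic factors in $N$ in Theorems~\ref{thm:bayes} and~\ref{thm:class}.

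\section{Proofs}\label{sec:proofs}

We use the standard bounds $\|P_jf\|_\infty\le C\|f\|_\infty$ and $\|P_jf-f\|_\infty\le C\|f\|_\gamma\delta_j$. For the upper bounds it suffices to use $Cb$ bits. One then replaces $b$ by $b/C$, and uses a constant output if $b<C$.

\subsection{Upper Bound for the HP Divergence}\label{sec:hpupper}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hp}]
At $b=N^{1/(4\alpha)}$ the right side of \eqref{eq:hprate} is already $O(1/N)$, so the initial decrease of $b$ is harmless. If the folds need more points than a site has, the output is $0$. This takes one flag bit and has probability at most $2e^{-cN}$. We may therefore treat the folds as independent Poisson processes. The $G_Q$ of any one level are then independent. By summing geometric series,
\begin{equation}\label{eq:geom}
\omega_j\le\omega\le2,\qquad \sum_{j\le J}(\omega_j/\omega)^s\le C_s\quad\text{for every }s>0 .
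\end{equation}

\emph{Size of the increments.} We claim that
\begin{equation}\label{eq:incr}
|DF_j(\theta_Q)|\le C\delta_j,\qquad |F_j(\theta_Q)|\le C\delta_j^2 .
\end{equation}
This is trivial for $j=0$. Let $j\ge1$, let $g$ be the restriction of $(f_X,f_Y)$ to $Q$, and let $\theta$ lie on the segment from $P_0\theta_Q$ to $\theta_Q$. Both $\theta$ and $P_0\theta$ are uniformly within $C\delta_j$ of $g$. Since $P_0$ is self-adjoint,
\[
DF_j(\theta)[v]=\int\bigl(\nabla\phi(\theta)-P_0\nabla\phi(P_0\theta)\bigr)\cdot v
=\int\bigl(\nabla\phi(g)-P_0\nabla\phi(g)\bigr)\cdot v+O(\delta_j|v|).
\]
The last integral is also $O(\delta_j|v|)$, because $\nabla\phi(f_X,f_Y)$ has bounded H\"older norm. This proves the first claim along the whole segment. The second follows because $F_j(P_0\theta_Q)=0$ and the segment has length $O(\delta_j)$. In particular, the levels $j>J$ contribute $O(K_J^{-2\alpha})$ to \eqref{eq:telescope}.

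\emph{Bias.} The vectors $Z_k$ are independent with mean $\theta_Q$. Before rounding, the $m$th cumulant of each coordinate is $O((K_j/N)^{m-1})$. Since $K_j\le N$, we get $\E|Z_k-\theta_Q|^m\le C_m\omega_j^m$ for every $m$. By \eqref{eq:G}, $\E[G_Q\mid Z_0]$ is the Taylor polynomial of $F_j$ of degree $R$ at $Z_0$, evaluated at $\theta_Q$. All derivatives of $F_j$ are bounded. Hence, using \eqref{eq:incr} for the terms $k=0,1$,
\begin{equation}\label{eq:cube}
|\E G_Q-F_j(\theta_Q)|\le C\omega_j^{R+1},\qquad \|G_Q-F_j(\theta_Q)\|_{L^2}\le C(\delta_j\omega_j+\omega_j^2).
\end{equation}
The total bias of the $S_j$ is thus $O(\omega^{R+1})$. We have $\omega\lesssim b^{-\alpha}+N^{-(4\alpha-1)/(8\alpha)}$. Choose $R$ so large that $\omega^{R+1}\lesssim b^{-1/2-2\alpha}+N^{-1/2}$.

\emph{Variance.} For $j\le j_*$, the standard deviation of $S_j$ is at most
\[
CK_j^{-1/2}(\delta_j\omega_j+\omega_j^2)\lesssim K_{j_*}^{-1/2-2\alpha}\Bigl(\frac{K_j}{K_{j_*}}\Bigr)^{1/2}+\frac{\delta_j}{\sqrt N}+\frac{\sqrt{K_j}}N .
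\]
These bounds sum to $O(b^{-1/2-2\alpha}+N^{-1/2})$. For $j>j_*$ we have $\delta_j\le\omega_j$, so $\E G_Q^2\le C\omega_j^4$. The standard deviation of $S_j$ is then at most $C\omega_j^2(\pi_jK_j)^{-1/2}\lesssim\omega_j\omega/\sqrt b$. By \eqref{eq:geom} these bounds sum to $O(\omega^2/\sqrt b)$. Minkowski's inequality shows that the root MSE is at most a constant times
\[
N^{-1/2}+b^{-1/2-2\alpha}+\frac{K_J}{N\sqrt b}+K_J^{-2\alpha}.
\]
The choice of $J$ gives \eqref{eq:hprate}.

\emph{Length.} Each of Alice's vectors lies in a lattice of step $\omega_j$. She sends its offset from the lattice point nearest to a reference vector that Bob already knows. With an Elias code for the integers, a vector at distance $z$ from the reference costs at most $C\log(2+z/\omega_j)$ bits. For $j=0$ the reference is $0$. For $j\ge1$ it is her half of $Z_0$ for the ancestor of $Q$ at level $\min(j-1,j_*)$, restricted to $Q$.

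If $j\le j_*$, then $\E z\lesssim\delta_j+\omega_j$ and $\delta_j/\omega_j\le(K_{j_*}/K_j)^{1+2\alpha}$. If $j>j_*$, then $\E z\lesssim\omega$. By Jensen's inequality and \eqref{eq:geom}, the expected length is at most
\[
C\sum_{j\le j_*}K_j(1+j_*-j)+CK_{j_*}\sum_{j_*<j\le J}\frac{\omega_j}\omega\log\Bigl(2+\frac\omega{\omega_j}\Bigr)\le Cb.\qedhere
\]
\end{proof}

\subsection{Tools for the Lower Bounds}

Entropy is measured in bits. The \emph{deficiency} of a random element of a finite set $\Omega$ is $\log_2|\Omega|$ minus its entropy. It is the relative entropy to the uniform law. For vectors it obeys the chain rule, is superadditive over coordinates, and does not increase when coordinates are dropped.

In several arguments the sites receive independent inputs from finite sets. Each site builds a density from its input and draws its sample with private coins. Once all coins are fixed, the protocol is deterministic. Conditioning on a message, or on any other function of a single input, keeps the inputs independent. Conditioning on messages of expected length $b$ raises the expected deficiency by at most $b$.

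The first lemma is a mean square form of the gap-Hamming bound \cite{CR}. Conditioning the two inputs in opposite orders is a device from direct sum arguments \cite{BBCR}.

\begin{lemma}\label{lem:ip}
Let $U,U'$ be independent with finite ranges. Let $x=x(U)$ and $y=y(U')$ take values in $\{0,1\}^n$, with total deficiency $D$. Put $\xi_k=x_k-\E[x_k\mid x_{<k}]$ and $\zeta_k=y_k-\E[y_k\mid y_{>k}]$. For all real functions $F,F'$,
\[
\E\Bigl(\sum_kx_ky_k-F(U)-F'(U')\Bigr)^2\ \ge\ \sum_k\E\xi_k^2\,\E\zeta_k^2\ \ge\ \frac n{16}-\frac D8 .
\]
\end{lemma}

\begin{proof}
By independence, the products $\xi_k\zeta_k$ are orthogonal to one another and to $F(U)$ and $F'(U')$. Also $\E[x_ly_l\xi_k\zeta_k]=\E[x_l\xi_k]\,\E[y_l\zeta_k]$. The first factor vanishes for $l<k$ and the second for $l>k$. For $l=k$ the product is $\E\xi_k^2\,\E\zeta_k^2$. Bessel's inequality gives the first bound.

Pinsker's inequality and the chain rule give $\sum_k(\frac14-\E\xi_k^2)+\sum_k(\frac14-\E\zeta_k^2)\le D/2$. The second bound follows from $st\ge\frac1{16}-\frac14(\frac14-s)-\frac14(\frac14-t)$ for $s,t\le\frac14$.
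\end{proof}

Next we define a \emph{pointer tree} of depth $r$. Every node at depth $i-1$ has $w_ia_i$ children, divided into $w_i$ groups of size $a_i$. The node carries a pointer to one of these groups, and the pointer is held by the \emph{receiver} of message $i$. Every leaf $v$ carries a bit $x_v$ held by Alice and a bit $y_v$ held by Bob. All pointers and bits are independent and uniform. The root is \emph{active}, and so is each child in the group to which an active node points. There are $n_i=a_1\cdots a_i$ active nodes at depth $i$. They are chosen among $m_i=n_iw_i$ candidates, namely the children of the active nodes at depth $i-1$. The \emph{data under} a set of nodes are all the pointers and bits in their subtrees, including those at the nodes themselves.

The next lemma is a round elimination statement in the tradition of \cite{NW,MNSW}. Its proof exposes a maximal set of overdescribed coordinates, an entropy version of the decomposition in \cite{GLMWZ}.

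\begin{lemma}\label{lem:tree}
For every $r$ there is $\eta>0$ with the following property. Consider an $r$-message protocol on a pointer tree, with expected length $b\le\eta\min_im_i$. Then there are a random variable $\Gamma$ and a set $S$ of active leaves such that:
\begin{enumerate}
\item[(a)] $\Gamma$ determines the coins, the messages, the set of active leaves, the set $S$, and the bits at the active leaves outside $S$;
\item[(b)] the two inputs are independent given $\Gamma$;
\item[(c)] $\E|S|\ge0.9\,n_r$, and the deficiency of $(x_v,y_v)_{v\in S}$ given $\Gamma$ has mean at most $0.1\,n_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=0,\dots,r$ we construct $\Gamma_i$, a set $S_i$ of active nodes at depth $i$, and a number $\eps_i$, with the following properties. The variable $\Gamma_i$ determines the coins, the first $i$ messages, the active nodes at depth $i$, the set $S_i$, and the data under the active nodes at depth $i$ outside $S_i$. The inputs are independent given $\Gamma_i$. Finally,
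\[
\E(n_i-|S_i|)\le\eps_in_i,\qquad \E D_i\le\eps_in_i,
\]
where $D_i$ is the deficiency of the data under $S_i$ given the value of $\Gamma_i$. We start with $\Gamma_0$ equal to the coins, $S_0$ the root, and $\eps_0=0$.

For step $i$, put $\lambda=\sqrt{\eps_{i-1}+\eta}$, and condition on $\Gamma_{i-1}$ and on message $i$. The message does not change the conditional law of the receiver's input. Let $\cC$ be the set of all children of nodes of $S_{i-1}$. For $T\subseteq\cC$, let $\df(T)$ be the conditional deficiency of the \emph{speaker's} data under $T$. Then
\[
\E\df(\cC)\le\eps_{i-1}n_{i-1}+b\le\lambda^2m_i .
\]
Choose $\cB\subseteq\cC$ to maximize $\df(\cB)-\lambda|\cB|$. Comparison with the empty set gives $\lambda|\cB|\le\df(\cC)$, so $\E|\cB|\le\lambda m_i$. Comparison with $\cB\cup T$ gives
\begin{equation}\label{eq:max}
\df(\cB\cup T)-\df(\cB)\le\lambda|T|\qquad\text{for every }T\subseteq\cC\setminus\cB .
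\end{equation}
Let $\Gamma_i$ consist of $\Gamma_{i-1}$, message $i$, both sites' data under $\cB$, and the pointers at $S_{i-1}$. Let $S_i$ be the set of active nodes in $\cC\setminus\cB$. Each newly revealed item is a function of one input, so independence is preserved. An active node at depth $i$ outside $S_i$ either lies in $\cB$ or has its parent outside $S_{i-1}$. In both cases its data have been revealed.

We bound $D_i$. The set $S_i$ is selected by the receiver's pointers, which are independent of the speaker's input. The left side of \eqref{eq:max} is the mean deficiency of the speaker's data under $T$ after the speaker's data under $\cB$ are revealed. So the speaker contributes at most $\lambda n_i$ to $\E D_i$. The items revealed by the receiver are coordinates of the receiver's data under $S_{i-1}$. By the chain rule, the receiver contributes at most $\E D_{i-1}$. Hence $\E D_i\le(\eps_{i-1}+\lambda)n_i$.

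We now count the active nodes lost to $\cB$. For $v\in S_{i-1}$, let $z_v$ be the total variation distance between the conditional law of its pointer, before it is revealed, and the uniform law. Pinsker's inequality, superadditivity and Cauchy-Schwarz give $\sum_vz_v\le\sqrt{n_{i-1}D_{i-1}}$. With uniform pointers, the mean number of active nodes in $\cB$ would be $|\cB|/w_i$. The true conditional mean is therefore at most $|\cB|/w_i+a_i\sum_vz_v$. Its expectation is at most $(\lambda+\sqrt{\eps_{i-1}})n_i\le2\lambda n_i$.

We may thus take $\eps_i=\eps_{i-1}+2\sqrt{\eps_{i-1}+\eta}$. For fixed $r$, $\eps_r\to0$ as $\eta\to0$. Choose $\eta$ with $\eps_r\le0.1$, and set $\Gamma=\Gamma_r$ and $S=S_r$.
\end{proof}

We also need two known facts. The first is from \cite{HLPS}; see also \cite[Sections II-C and II-D]{liu}.

\begin{lemma}[Hadar, Liu, Polyanskiy and Shayevitz]\label{lem:hlps}
Let Alice and Bob hold the two coordinates of any finite number of i.i.d.\ standard Gaussian pairs with correlation $\rho$. Consider a randomized interactive protocol that exchanges at most $k$ bits. The relative entropy of the law of its messages and shared coins under $\rho$, with respect to their law under correlation $0$, is at most $\rho^2k$ bits.
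\end{lemma}

The second is the usual moment matching bound \cite{LNS}. Suppose that likelihood ratios $\Lambda_t$ with respect to a fixed law satisfy $\E\Lambda_t\Lambda_{t'}=e^{\sigma tt'}$, with $\sigma\le1/2$. Let two priors on $t$, each bounded or standard Gaussian, have moments $\mu_l$ and $\mu_l'$. Cauchy-Schwarz and expansion of the exponential bound the total variation distance between the two mixtures by
\begin{equation}\label{eq:mm}
\mathrm{TV}^2\le\sum_{l\ge1}\frac{\sigma^l}{l!}(\mu_l-\mu_l')^2 .
\end{equation}

\subsection{Lower Bound for the HP Divergence}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hp}]
Fix a smooth function $\chi\ne0$ with $|\chi|\le1$, supported inside the unit cube and odd under $x_1\mapsto1-x_1$. Let $\chi_1,\dots,\chi_K$ be its copies on the $K$ cubes of one level. For coefficients in a fixed bounded interval and $\delta=c_0K^{-\alpha}$ with $c_0$ small, the pair
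\[
f_X=1+\delta\sum_k\theta_k\chi_k,\qquad f_Y=1+\delta\sum_k\theta_k'\chi_k
\]
belongs to $\cF$. By \eqref{eq:hp},
\begin{equation}\label{eq:Psi}
D_p=\frac{\delta^2}K\sum_k\Psi(\theta_k,\theta_k'),\qquad c(\theta-\theta')^2\le\Psi(\theta,\theta')\le C(\theta-\theta')^2,
\end{equation}
where $\Psi$ does not depend on $k$. We treat the three terms of \eqref{eq:hprate} in turn.

\emph{First term.} Take $K=1$ and $\theta'=0$. Then $D_p$ is convex in $\theta$, zero at $0$ and positive at $1$. Its values at $1$ and $1+N^{-1/2}$ differ by at least $cN^{-1/2}$. The relative entropy between the corresponding samples is bounded. Le Cam's method \cite{tsybakov} gives MSE at least $c/N$.

\emph{Second term.} Take the smallest level with $K\ge4b$, and let $\theta_k=x_k$ and $\theta_k'=y_k$ be independent uniform bits. On $\{0,1\}^2$,
\[
\Psi(x,y)=\Psi(1,0)x+\Psi(0,1)y-\bigl(\Psi(1,0)+\Psi(0,1)\bigr)xy .
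\]
Given the coins and messages, $x$ and $y$ are independent, their total deficiency has mean at most $b$, and the output is a function of one of them. By Lemma~\ref{lem:ip}, the MSE is at least $c(\delta^2/K)^2(K/16-b/8)\gtrsim b^{-1-4\alpha}$.

\emph{Third term.} We may assume that this term is the largest. Then $b\ge N^c$, and we can choose a level with $K\asymp(N^2b)^{1/(4\alpha+2)}$ and $K\le N^{1/(4\alpha)}$. Let $\nu$ be a finitely supported law with the same first $L$ moments as $\mathcal N(0,1)$, given by Gauss quadrature. We choose the constant $L$ so large that $Kb^{-(L+1)/4}\to0$ as $N\to\infty$, and choose $c_0$ afterwards. Put $n=\lceil2(N+M)/K\rceil$ and $\sigma=n\delta^2$. Then $\sigma\le Cc_0^2b^{-1/2}$.

For each $k$, give Alice an observation from $\mathcal N(\sqrt\sigma\,t_k,1)$ and Bob one from $\mathcal N(\sqrt\sigma\,t_k',1)$, with independent noise. The $t_k$ are i.i.d.\ from $\nu$. Under $H_1$ we set $t'=t$. Under $H_0$, $t'$ is an independent copy of $t$.

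These observations let the sites simulate their samples. By sufficiency, Alice can turn her $k$th observation into $n$ i.i.d.\ variables from $\mathcal N(\delta t_k,1)$. Their signs have mean $\delta\theta_k$, where $\theta_k=(2\Phi(\delta t_k)-1)/\delta$ and $\Phi$ is the normal distribution function. To generate a point, she picks a uniform cube $k$, a uniform point $z$ in its left half, and an unused sign $s$ of that cube. She outputs $z$ with probability $(1+s\chi_k(z))/2$, and otherwise its mirror image in the cube. The output has density $f_X$. Bob does the same. The probability that a cube runs out of signs is at most $2Ke^{-cN/K}\to0$.

Under $H_1$ we have $D_p=0$. Under $H_0$ we have $D_p\ge c\delta^2$ with probability tending to one. This follows from \eqref{eq:Psi}, the bound $|\theta_k-\theta_k'|\ge c|t_k-t_k'|$ and the law of large numbers. Suppose a protocol has MSE at most $c_1\delta^4$, with $c_1$ small enough. Stop it after $20b$ bits, threshold its output, and announce the decision. By Markov's inequality, this tests $H_0$ against $H_1$ with both error probabilities at most $0.1+o(1)$.

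Now replace $\nu$ by $\mathcal N(0,1)$ in the law of the observations. Under $H_0$, apply \eqref{eq:mm} to each observation. Under $H_1$, apply it with $2\sigma$ to the normalized sum of each pair; the difference of the pair is independent noise. In both cases the joint law changes by at most $CK\sigma^{(L+1)/2}\to0$ in total variation. After rescaling, the test therefore distinguishes Gaussian pairs of correlation $\sigma/(1+\sigma)$ from independent ones, with errors at most $0.1+o(1)$. But Lemma~\ref{lem:hlps} bounds the relative entropy by $\sigma^2(20b+1)\le Cc_0^4$. For small $c_0$ this contradicts Pinsker's inequality. Hence the MSE is at least $c_1\delta^4\asymp(N^2b)^{-2\alpha/(2\alpha+1)}$.
\end{proof}

\subsection{Upper Bounds for the Bayes Error and the Classifier}\label{sec:bayesupper}

Condition \eqref{eq:range} implies $\beta\le1/2$. Given a constant $C_*$, call a closed cube $Q$ of level $j$ \emph{critical} if $\min_Q|u|\le C_*\delta_j$. The ancestors of a critical cube are critical.

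\begin{lemma}\label{lem:count}
For pairs in $\cF_\kappa$, level $j$ has at most $CK_j^{1-\beta}$ critical cubes.
\end{lemma}

\begin{proof}
If $\gamma\le1$, then $|u|\le C\delta_j$ throughout a critical cube, and \eqref{eq:margin} gives the claim. Otherwise $\gamma\kappa<1$. The $\rho$-neighborhood of the zero set of a nonzero polynomial of degree at most $\ell$ has volume at most $C(d,\ell)\rho$ in the unit cube \cite{wongkew}. Such a zero set therefore meets at most $C'2^{s(d-1)}$ closed cubes of level $s$, where $C'$ does not depend on $s$. Fix $s$ with $C'2^{-s(1-\gamma\kappa)}\le1/2$.

There is $\tau>0$ such that the same count holds for the set $\{|P|\le\tau\|P\|_\infty\}$, for every such polynomial $P$. Otherwise a convergent subsequence of normalized counterexamples would have a nonzero limit with zeros in too many cubes.

Let $Q$ be critical of level $j$, with $\max_Q|u|\ge C''\delta_j$ for a large constant $C''$. On $Q$ the polynomial $P=P_ju$ is within $C\delta_j$ of $u$. So every critical descendant of $Q$ at level $j+s$ meets $\{|P|\le\tau\max_Q|P|\}$, and there are at most $C'2^{s(d-1)}$ of them. By \eqref{eq:margin}, at most $CK_j^{1-\beta}$ cubes of level $j$ have $\max_Q|u|<C''\delta_j$. If $z_j$ is the number of critical cubes divided by $K_j^{1-\beta}$, it follows that $z_{j+s}\le z_j/2+C$. Hence $z_j$ is bounded.
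\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:bayes} and~\ref{thm:class}]
In this proof let $J$ satisfy $K_J\asymp(N/\log N)^{1/(1+2\alpha)}$. Let $\hat f_X,\hat f_Y$ be the empirical projection estimators at level $J$, and put $\hat u=\hat f_X-\hat f_Y$. By Bernstein's inequality and a union bound, with probability at least $1-N^{-2}$ both estimators are uniformly within $C\delta_J$ of the densities. We describe the protocol on this event. Outside it, a speaker who finds that a bound used in counting bits is violated announces failure. The expected length then remains $O(b)$, and the risks increase by $O(N^{-2})$.

\emph{Sampling error.} Let $s$ be the sign of $u$ on the noncritical cubes of level $J$, and $0$ elsewhere. For $C_*$ large, Lemma~\ref{lem:count} gives
\[
\int|\hat u|-\int|u|=\int s(\hat u-u)+O(\delta_JK_J^{-\beta}).
\]
The integral on the right is a centered difference of two sample means of $s$, with variance $O(1/N)$. Since $\beta\le1/2$, the root mean square of the whole difference on our event is $O(K_J^{-\alpha-\beta})=O(\Delta_N(\log N)^C)$. It remains to estimate $\int|\hat u|$, with the samples fixed.

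\emph{Localization.} Decrease $b$ if necessary so that $b^{e_r}\le K_J$. Let $j_i$ be the largest level with $K_{j_i}\le b^{e_i}$. Since $e_i=1+\beta e_{i-1}$,
\begin{equation}\label{eq:levels}
K_{j_i}\asymp bK_{j_{i-1}}^\beta,\qquad K_{j_i}^{1-\beta}\le b .
\end{equation}
For $j\le J$, obtain $\bar f_{X,j}$ from $P_j\hat f_X$ by rounding its coefficients on each cube, identified with the unit cube, to the nearest multiple of $\delta_j$. Define $\bar f_{Y,j}$ likewise, and let $\bar u_j$ be their difference. Each rounded function is within $C\delta_j$ of its density. In particular, $\bar u_j$ and $\hat u$ are within $C_1\delta_j$ of $u$ for some constant $C_1$. Given the rounded polynomial on a parent cube, the one on a child can be sent with $O(1)$ bits.

In message $i$ the speaker sends its rounded polynomials on all cubes of level $j_i$ in $A_{i-1}$, and on their ancestors. The receiver calls such a cube of level $j_i$ \emph{settled} if $|\bar u_{j_i}|>2C_1\delta_{j_i}$ throughout. On a settled cube $u$ and $\hat u$ have the same constant, known sign. Let $A_i$ be the union of the unsettled cubes. If $i<r$, the next message begins by labeling each of the cubes as positive, negative or unsettled.

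Unsettled cubes are critical for $C_*\ge3C_1$, so $\vol(A_i)\le CK_{j_i}^{-\beta}$. By \eqref{eq:levels}, $A_{i-1}$ contains $O(b)$ cubes of levels $j_{i-1},\dots,j_i$. Their coarser ancestors are critical and number $O(K_{j_{i-1}}^{1-\beta})=O(b)$. Each message therefore has $O(b)$ bits.

Write $K=K_{j_r}$, $\delta=\delta_{j_r}$ and $A=A_{r-1}$, so that $\vol(A)\le Cb/K$. By symmetry, suppose that Bob receives the last message. He classifies by the known sign outside $A_r$ and by the sign of $\bar u_{j_r}$ on $A_r$. This differs from the Bayes rule only where $|u|\le C_1\delta$. By \eqref{eq:margin} the excess risk is $O(\delta^{1+\kappa})=O(K^{-\alpha-\beta})$. This proves the upper bound of Theorem~\ref{thm:class}.

\emph{Integration.} To estimate $\int|\hat u|$, Alice adds three items to the last message.

(i) Outside $A$ both sites know the sign of $\hat u$. Alice sends the integral of $\hat f_X$ against this sign, with error at most $\delta/K$. This takes $O(1+\log b)$ bits.

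(ii) For $j_{r-1}\le j\le j_r$ and each cube of level $j$ in $A$, she sends the average of $\hat f_X$ over the cube, randomly rounded with step $\delta K_j/K$. Given $\bar f_{X,j}$, this costs $O(1+j_r-j)$ bits per cube and $O(b)$ bits in total. Bob partitions $A\setminus A_r$ into maximal dyadic cubes of levels at least $j_{r-1}$. On each of them $u$ has no zero, so $\hat u$ has a constant known sign. Each is critical or has a critical parent, so there are $O(K_j^{1-\beta})$ of them at level $j$. He obtains an unbiased estimate of $\int_{A\setminus A_r}|\hat u|$ with variance at most
\[
C\sum_{j\le j_r}K_j^{1-\beta}(\delta/K)^2\le C\delta^2K^{-1-\beta}.
\]

(iii) On $A$, Bob knows $\tilde u=\bar f_{X,j_r}-\hat f_Y$. Alice knows the residual $g=\hat u-\tilde u=\hat f_X-\bar f_{X,j_r}$, which is $O(\delta)$. Put $g_0=0$. For $k\ge1$, let $g_k$ be $g$ truncated toward zero to a multiple of $2^{-k}\delta$. With shared coins, draw $z$ uniformly from $A$ and draw $k\ge1$ with probability $2^{-k}$. Alice sends $g_k(z)$, which determines $g_{k-1}(z)$ and costs $O(1)$ bits on average. Bob forms
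\[
\vol(A)\,\mathbf 1_{A_r}(z)\,2^k\bigl(|\tilde u(z)+g_k(z)|-|\tilde u(z)+g_{k-1}(z)|\bigr).
\]
This randomized telescoping sum \cite{RG} has mean $\int_{A_r}(|\hat u|-|\tilde u|)$. Its second moment is at most $C\delta^2\vol(A)\vol(A_r)$. The average of $\lceil b\rceil$ independent copies has variance $O(\delta^2K^{-1-\beta})$. Bob adds $\int_{A_r}|\tilde u|$.

Together these estimate $\int|\hat u|$ with MSE $O(K^{-1-2\alpha-\beta})$. If $b$ was not decreased, this is the communication term of Theorem~\ref{thm:bayes}. Otherwise $K=K_J$, and it is $O(K_J^{-2\alpha-2\beta})$.
\end{proof}

\subsection{Lower Bounds for the Bayes Error and the Classifier}

We now realize a pointer tree inside $\cF_\kappa$.

\emph{Bumps.} Every open $U\subset[0,1]^d$ has a regularized distance \cite[Chapter VI, Theorem 2]{stein}. This is a smooth function on $U$, comparable to $\dist(\cdot,U^c)$, whose derivatives of order $m$ are $O(\dist(\cdot,U^c)^{1-m})$, with constants independent of $U$. Let $\psi_U$ be its $\gamma$th power, extended by zero. On $U$,
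\[
\psi_U\asymp\dist(\cdot,U^c)^\gamma,\qquad |D^m\psi_U|\le C_m\dist(\cdot,U^c)^{\gamma-m}.
\]
For disjoint open sets $U_k$ and coefficients $|t_k|\le3$, it follows that
\begin{equation}\label{eq:bumps}
\Bigl\|\sum_kt_k\psi_{U_k}\Bigr\|_\gamma\le C .
\end{equation}
Indeed, the derivatives of order at most $\ell$ extend by zero. To compare those of order $\ell$ at $x$ and $x'$, use the bound for $m=\ell+1$ if one of the points is farther than $2|x-x'|$ from $(\bigcup_kU_k)^c$. Otherwise use the bound for $m=\ell$.

\emph{Nodes.} Let $H$ be the open left half of the unit cube. The root is a closed cube $Q_0$ of side $h_0\le1/4$ at the center of $H$. Fix integers $L_1,\dots,L_r\ge0$. Given a node of side $h_{i-1}$, divide the concentric cube of half its side into $2^{dL_i}$ equal cubes. Shrink each of these by a factor $2$ about its center. The resulting closed cubes are the children. They have side $h_i=2^{-L_i-2}h_{i-1}$, and lie at distance at least $h_i$ from one another and from the boundary of the parent.

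A child has a dyadic address of $L_i$ digits from $\{0,1\}^d$. Two children are in the same group if their digits agree at every position $k$ with $\lfloor\beta k\rfloor>\lfloor\beta(k-1)\rfloor$. Thus $w_i=2^{d\lfloor\beta L_i\rfloor}$ and $a_i=2^{dL_i}/w_i$. Consequently
\begin{equation}\label{eq:ni}
n_i\asymp(h_0/h_i)^{d-\gamma\kappa},
\end{equation}
with constants independent of $h_0$ and of the $L_i$.

\emph{The function.} For an internal node $v$, let $U_v$ be its interior with the children of the indicated group removed. For a leaf $v$, let $\psi_v$ be the bump on its interior; we use translates of one function for all leaves. Given leaf coefficients with $\tau\le|t_v|\le3$, where $0<\tau\le1$, set
\begin{equation}\label{eq:W}
W=c_0\,\psi_{H\setminus Q_0}+c_1\sum_{v\text{ internal}}\psi_{U_v}+c_2\sum_{v\text{ leaf}}t_v\psi_v .
\end{equation}
The sums run over all nodes, active or not. For a function $g$ that vanishes outside $H$, let $g^\circ$ be its odd extension under $x_1\mapsto1-x_1$. It has integral zero.

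\begin{lemma}\label{lem:embed}
There are positive constants $c_0,c_1,c_2$, independent of $h_0$, $\tau$ and the $L_i$, such that the following hold for all pointers.
\begin{enumerate}
\item[(a)] If $g$ is the sum of any of the terms in \eqref{eq:W}, with any $|t_v|\le3$, then $1\pm g^\circ$ are densities satisfying the bounds that define $\cF$.
\item[(b)] $W=c_2t_v\psi_v$ on each active leaf $v$, and $W\ge0$ elsewhere.
\item[(c)] $\vol\{|W^\circ|\le t\}\le(C_0+C_rh_0^{d-\gamma\kappa}\tau^{-\kappa})\,t^\kappa$ for all $t>0$, where $C_0$ does not depend on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Applying \eqref{eq:bumps} at each depth gives $\|g^\circ\|_\gamma\le C(c_0+rc_1+c_2)$. This proves (a) for small constants, with $c_0$ independent of $r$.

On an active leaf every other term of \eqref{eq:W} vanishes. Let $v$ be an active internal node at depth $i$, and let $x\in U_v$. If $x$ lies in a leaf, then it lies in an inactive child of $v$, so $\psi_{U_v}(x)\ge ch_{i+1}^\gamma\ge ch_r^\gamma$. The leaf term is $O(c_2h_r^\gamma)$, and all other terms are nonnegative. Taking $c_2/c_1$ small gives
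\begin{equation}\label{eq:Wlow}
W\ge\tfrac12c_1\psi_{U_v}\qquad\text{on }U_v .
\end{equation}
The sets $H\setminus Q_0$, the $U_v$ for active internal $v$, and the active leaves cover $H$ up to boundaries of active nodes, where $W=0$. This proves (b).

For (c), let $v$ again be an active internal node at depth $i$. We claim that for all $\rho>0$,
\begin{equation}\label{eq:nbhd}
\vol\{x\in U_v:\dist(x,U_v^c)\le\rho\}\le Ch_i^d(\rho/h_i)^{\gamma\kappa}.
\end{equation}
We may assume $\rho\le h_i$. The layer along the boundary of $v$ has volume $O(h_i^{d-1}\rho)$, which suffices because $\gamma\kappa\le1$. For each $k\le L_{i+1}$, the indicated group is covered by cubes of side $2^{-k-1}h_i$ and total volume at most $2^{-d\lfloor\beta k\rfloor}h_i^d$. Choosing $2^{-k}h_i\asymp\rho$ proves the claim when $\rho\ge h_{i+1}$. When $\rho<h_{i+1}$, the layers around the indicated children have volume at most $Ch_i^d(h_{i+1}/h_i)^{\gamma\kappa}\rho/h_{i+1}$, which also suffices.

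By \eqref{eq:Wlow} and \eqref{eq:nbhd}, $U_v$ contributes at most $Ch_i^{d-\gamma\kappa}t^\kappa$ to $\vol\{|W|\le t\}$. An active leaf contributes at most
\[
Ch_r^d\min\bigl\{1,(t/\tau)^{1/\gamma}/h_r\bigr\}\le Ch_r^{d-\gamma\kappa}(t/\tau)^\kappa .
\]
Summing over active nodes with \eqref{eq:ni} gives the second term in (c). The set $H\setminus Q_0$ contributes at most $C\min\{1,(t/c_0)^{1/\gamma}\}$, which gives the first.
\end{proof}

We assume $C_M\ge C_0+1$. Then \eqref{eq:margin} holds for $u=W^\circ$ whenever
\begin{equation}\label{eq:h0}
C_rh_0^{d-\gamma\kappa}\le\tau^\kappa .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:bayes} and~\ref{thm:class}]
\emph{The terms in $b$.} Take $\tau=1$ and a constant $h_0$ satisfying \eqref{eq:h0}. Choose each $L_i\ge0$ in turn as small as possible subject to $m_i=n_{i-1}2^{dL_i}\ge b/\eta$, with $\eta$ from Lemma~\ref{lem:tree}. We claim that $h_i^{-d}\asymp b^{e_i}$. If this holds for $i-1$, then \eqref{eq:ni} gives $n_{i-1}\asymp b^{e_{i-1}(1-\beta)}\le b$. Hence $2^{dL_i}\asymp b/n_{i-1}$, and $h_i^{-d}\asymp b^{1+\beta e_{i-1}}$ as claimed. Put $K=h_r^{-d}$, so that $K\asymp b^{e_r}$ and $n_r\asymp K^{1-\beta}$.

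Give the sites the inputs of the pointer tree, and set $t_v=3-2x_v-2y_v\in\{3,1,-1\}$. Split $W=W_A+W_B$ as follows. Each internal term goes to the holder of its pointer. The first term of \eqref{eq:W} and the terms $c_2(3-2x_v)\psi_v$ go to Alice. The terms $-2c_2y_v\psi_v$ go to Bob. Let
\[
f_X=1+W_A^\circ,\qquad f_Y=1-W_B^\circ .
\]
Each site can sample from its density using only its own input. By Lemma~\ref{lem:embed} the pair lies in $\cF_\kappa$, and $W$ is negative only on active leaves with $x_v=y_v=1$. Put $z=c_2\int\psi_v\asymp K^{-1-\alpha}$. Then
\[
\cE=\frac12-\frac12\int_H|W|=\frac12-\frac12\int W_A-\frac12\int W_B-z\sum_{v\text{ active leaf}}x_vy_v .
\]
Condition on $\Gamma$ from Lemma~\ref{lem:tree}. The active leaves outside $S$ now contribute a constant. Each of the two integrals on the right, and also the output of the protocol, is a function of one input. Lemma~\ref{lem:ip}, applied to the leaves in $S$, gives
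\[
\E(\widehat\cE-\cE)^2\ge z^2\Bigl(\frac{0.9}{16}-\frac{0.1}8\Bigr)n_r\gtrsim K^{-1-2\alpha-\beta}.
\]
This is the communication term of Theorem~\ref{thm:bayes}.

For the classifier, suppose that Bob produces it; the other case is symmetric. Given $\Gamma$, the classifier and Bob's bits are independent of Alice's bits. On a leaf $v\in S$ with $y_v=1$, we have $u=\pm c_2\psi_v$ according to the value of $x_v$. The excess risk is half the integral of $|u|$ over the set where the classifier differs from the Bayes rule. So the conditional expected contribution of $v$ is at least
\[
\frac z2\,\Pr(y_v=1)\min\{\Pr(x_v=0),\Pr(x_v=1)\}\ \ge\ \frac z2\,\E\zeta_v^2\,\E\xi_v^2 ,
\]
where all probabilities are given $\Gamma$. The second inequality of Lemma~\ref{lem:ip} gives an expected excess risk of at least $czn_r\asymp K^{-\alpha-\beta}$. This is the communication term of Theorem~\ref{thm:class}.

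\emph{The terms in $N$.} These hold even for pooled data, and the arguments follow \cite{AT,LNS}. Use a tree of depth one with a fixed pointer and $h_1\asymp N^{-1/(2\gamma+d)}$. Put $t_v=1$ on the inactive leaves, and take $f_X=1+W^\circ$ and $f_Y=1$. We may give the statistician a Poisson process of intensity $2Nf_X$, which has at least $N$ points with probability $1-e^{-cN}$. Its restrictions to the active leaves, each taken with its mirror image, are independent. Their likelihood ratios with respect to $t_v=0$ satisfy $\E\Lambda_t\Lambda_{t'}=e^{\sigma tt'}$ with $\sigma=4Nc_2^2\int\psi_v^2$. We choose the constant in $h_1$ so that $\sigma\le1/2$. With $z$ as above, \eqref{eq:ni} gives
\begin{equation}\label{eq:mass}
zn_1\asymp h_0^{d-\gamma\kappa}\Delta_N .
\end{equation}

For the classifier, take $h_0$ constant and let the active $t_v$ be independent uniform signs. The Hellinger affinity between the laws for $t_v=1$ and $t_v=-1$ is at least $e^{-\sigma}$. So every guess of $t_v$ is wrong with probability at least $c$, and the expected excess risk is at least $czn_1\asymp\Delta_N$.

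For the Bayes error, let $L=\lceil\log N\rceil$ and $\tau=L^{-4}$. By Bernstein's approximation theorem, every polynomial of degree $L$ differs from $|t|$ by at least $c/L$ somewhere on $[-1,1]$. The same holds on $I=\{\tau\le|t|\le1\}$. To see this, suppose $P$ has error $\eps\le1$ on $I$. Markov's inequality $\|P'\|_\infty\le L^2\|P\|_\infty$ gives $\|P\|_\infty\le4$ on $[-1,1]$, so the error there is at most $\eps+5L^2\tau$. By duality, there are two laws on $I$ with the same first $L$ moments whose means of $|t|$ differ by at least $c/L$.

Choose $h_0$ with $h_0^{d-\gamma\kappa}\asymp\tau^\kappa$ so that \eqref{eq:h0} holds. Draw the active $t_v$ i.i.d.\ from one law or the other. By \eqref{eq:mm}, the two laws of the data are at total variation distance at most $2n_1(\sum_{l>L}1/l!)^{1/2}\to0$. The Bayes error is a constant minus $\frac z2\sum_{v\text{ active}}|t_v|$. Its two prior means differ by at least $czn_1/L$. Its prior standard deviations are at most $z\sqrt{n_1}$, which is negligible in comparison because $n_1\ge N^c$. An estimator with MSE $o((zn_1/L)^2)$ would therefore distinguish the two laws, which is impossible. By \eqref{eq:mass}, the MSE is at least $c\,\Delta_N^2(\log N)^{-2-8\kappa}$.
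\end{proof}

\end{document}
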